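# HISTOGRAMS, KAZHDAN SETS AND LIPSCHITZ DENSITIES IN SEVERAL VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider histograms on the unit cube with $k_\nu$ equal bins per side, where $k_\nu\uparrow\infty$ and $k_{\nu+1}=O(k_\nu)$. For all $0<\alpha\le1$ and $1\le p<\infty$ we determine exactly when the $L^p$ rate $k_\nu^{-\alpha}$, in the mean or almost surely, characterizes the densities of class $\mathrm{Lip}(\alpha,p)$. For $\alpha=1/p<1$ the bin numbers must generate weighted expanders on the finite cyclic groups. For $\alpha=p=1$ they must form, together with $1$, a Kazhdan set in $\mathbb Z$.

## 1. Introduction

Throughout, $I=[0,1]$, $Q=I^d$, $1\le p<\infty$ and $0<\alpha\le1$. Let $Q_k$ be the partition of $Q$ into $k^d$ congruent cubes, $S_k$ the span of their indicators $\chi_J$, and $P_k:L^p(Q)\to S_k$ the operator of averaging over these cubes. Write $D(Q)$ for the set of probability densities on $Q$. If $X_1,X_2,\dots$ are independent with density $f\in D(Q)$, the histogram is

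$$f_{k,n}=\frac{k^d}{n}\sum_{J\in Q_k}\#\{j\le n:X_j\in J\}\,\chi_J. \tag{1.1}$$

The class $\mathrm{Lip}(\alpha,p)$ consists of the $f\in L^p(Q)$ for which

$$\omega_p(f;\delta)=\sup_{|h|_\infty\le\delta}\Big(\int_{Q\cap(Q-h)}|f(x+h)-f(x)|^p\,dx\Big)^{1/p}=O(\delta^\alpha).$$

In particular, $\mathrm{Lip}(1,1)$ is the space of functions of bounded variation. We fix sample sizes $n_\nu$ and bin numbers $k_\nu$ such that, for some constant $A$,

$$n_\nu<n_{\nu+1},\qquad k_\nu\le k_{\nu+1}\le Ak_\nu,\qquad k_\nu\to\infty, \tag{1.2}$$

and we put $f_\nu=f_{k_\nu,n_\nu}$ and $K=\{k_1,k_2,\dots\}$.

Ciesielski [7, Theorem 4.12] treated $n_\nu=2^\nu$ and $k_\nu=2^{[\beta\nu/d]}$, with $0<\beta<d/(r+(r-1)d)$ and $r=\max(2,p)$. He proved that for $\alpha<1/p$ the $L^p$ risk of $f_\nu$ is $O(k_\nu^{-\alpha})$ if and only if $f\in\mathrm{Lip}(\alpha,p)$. We shall find, for every $\alpha$, $p$ and $d$, all sequences (1.2) for which this equivalence is true.

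The answer involves three properties of $K$. Let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$, let $\mathbb T=\mathbb R/\mathbb Z$, and let $\Gamma_k=\{1/k,\dots,(k-1)/k\}$.

**(D$_\gamma$)** No $x\in(0,1)$ satisfies $\langle kx\rangle=O(k^{-\gamma})$ as $k\to\infty$ in $K$.

**(E)** There are $\Lambda>1$ and $\varepsilon>0$ such that, for every integer $k\ge2$ and every probability measure $\mu$ on $\Gamma_k$, some $l\in K\cap[k,\Lambda k]$ satisfies $\int\langle lx\rangle\,d\mu\ge\varepsilon$.

**(T)** There is $\varepsilon>0$ such that $\sup_{k\in K\cup\{1\}}\int\langle kx\rangle\,d\mu\ge\varepsilon$ for every Borel probability measure $\mu$ on $\mathbb T\setminus\{0\}$.

The last two are familiar properties, because $8\langle u\rangle^2\le1-\cos2\pi u\le2\pi\langle u\rangle$. By the minimax theorem, (E) says that the Cayley graphs of $\mathbb Z/k\mathbb Z$ with generators $\pm l$, $l\in K\cap[k,\Lambda k]$, can be weighted so as to have a uniform spectral gap. By the spectral theorem, (T) says that $K\cup\{1\}$ is a Kazhdan set in $\mathbb Z$ (see [3]).

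Theorem 4.3 shows that Ciesielski's equivalence holds for all densities in $L^p(Q)$ exactly when $k_\nu^{2\alpha+d}=O(n_\nu)$ and $K$ meets the following requirement.

| Range | Requirement on $K$ |
|---|---|
| $\alpha<1/p$ | none |
| $\alpha=1/p<1$ | (E) |
| $\alpha=p=1$ | (T) |
| $\alpha>1/p$ | (D$_{\alpha p-1}$) |

The same criterion applies to the almost sure rate.

Characterizations of smoothness by the risk of linear density estimators were developed by Kerkyacharian and Picard [12], and the probabilistic part of our proof uses standard tools. Inverse theorems for piecewise polynomials beyond $\alpha<1/p$ are classical when all bin numbers are used, or when the partitions satisfy a sufficient mixing condition. See Butler and Richards [6], Scherer [14], the account in [9, Chapter 12, §2] and, for several variables, [8]. On the line, Garrigós, Seeger and Ullrich [11] characterized Besov, Sobolev and $BV$ spaces by adding shifted Haar functions. They also showed that the dyadic grid alone fails for $\alpha\ge1/p$.

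What is added here is a necessary and sufficient condition, above all on the critical line $\alpha=1/p$. As far as we know, the connection with Kazhdan sets and expanders has not been observed before.

## 2. Preliminaries

Since $P_k$ is a contractive projection,

$$\|f-P_kf\|_p\le2\|f-g\|_p\qquad\text{for } g\in S_k. \tag{2.1}$$

Jensen's inequality on each cube gives, as in [7, Proposition 2.14],

$$\|f-P_kf\|_p\le2^{d/p}\omega_p(f;1/k). \tag{2.2}$$

Functions on $I$ will be regarded as functions of the first coordinate on $Q$. For $H_x=\chi_{(x,1]}$, with $\theta$ the fractional part of $kx$, we have

$$\|H_x-P_kH_x\|_p^p\le\|H_x-P_kH_x\|_1=\frac{2\theta(1-\theta)}k\le\frac{2\langle kx\rangle}k. \tag{2.3}$$

Let $\mathcal A^\alpha_p$ be the Banach space of those $f\in L^p(Q)$ for which

$$\|f\|_{\mathcal A}=\|f\|_p+\sup_{k\in K}k^\alpha\|f-P_kf\|_p<\infty.$$

By (2.2), it contains $\mathrm{Lip}(\alpha,p)$.

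**LEMMA 2.4.** *If every density in $\mathcal A_p^\alpha$ belongs to $\mathrm{Lip}(\alpha,p)$, then $\mathcal A_p^\alpha=\mathrm{Lip}(\alpha,p)$, and $\omega_p(f;\delta)\le C\delta^\alpha\|f\|_{\mathcal A}$ with $C$ independent of $f$ and $\delta$.*

*Proof.* Let $f\in\mathcal A_p^\alpha$. We have $|f^\pm-(P_kf)^\pm|\le|f-P_kf|$, so $f^\pm\in\mathcal A^\alpha_p$ by (2.1). Both functions are multiples of densities, hence $f\in\mathrm{Lip}(\alpha,p)$. The inequality follows from the uniform boundedness principle for the continuous seminorms $\delta^{-\alpha}\omega_p(\cdot\,;\delta)$. ∎

For the converse results we work with one coordinate at a time. Fix a coordinate and identify $L^p(Q)$ with $L^p(I;B)$, where $B=L^p(I^{d-1})$, or $B=\mathbb R$ if $d=1$. Denote the norm of $B$ by $|\cdot|$. Then $P_kf$ is a $B$-valued step function. Let $j_k(x)\in B$ be its jump at $x\in\Gamma_k$, and put

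$$e_k=\|f-P_kf\|_p,\qquad V_k^p=\sum_{x\in\Gamma_k}|j_k(x)|^p,\qquad W(t)^p=\int_0^{1-t}|f(y+t)-f(y)|^p\,dy.$$

Splitting an increment into its coordinate increments shows that $f\in\mathrm{Lip}(\alpha,p)$ if and only if $W(t)=O(t^\alpha)$ for each coordinate. If $0<t\le1/k$, the quantity $W(t)$ formed with $P_kf$ in place of $f$ equals $t^{1/p}V_k$. Therefore

$$|W(t)-t^{1/p}V_k|\le2e_k\qquad\text{for }0<t\le1/k. \tag{2.5}$$

For small $t$, (1.2) provides $k\in K$ with $1/(At)\le k\le1/t$. Thus $f\in\mathcal A^\alpha_p$ belongs to $\mathrm{Lip}(\alpha,p)$ as soon as, for each coordinate,

$$V_k=O(k^{1/p-\alpha}),\qquad k\in K. \tag{2.6}$$

The next proposition compares jumps on two grids, in the manner of the classical mixing arguments [9].

**PROPOSITION 2.7.** *For $l\ge k$,*

$$\sum_{x\in\Gamma_k}\langle lx\rangle\,|j_k(x)|^p\le2^{p-1}\,l\,(e_k+e_l)^p. \tag{2.8}$$

*For $l\ge2k$, let $x'$ be a point of $\Gamma_l$ nearest to $x\in\Gamma_k$. Then $x\mapsto x'$ is injective and*

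$$\sum_{x\in\Gamma_k}|j_k(x)-j_l(x')|^p\le2^p\,l\,(e_k+e_l)^p. \tag{2.9}$$

*Proof.* Put $g=P_kf-P_lf$, so that $\|g\|_p\le e_k+e_l$. Let $r=\langle lx\rangle/l$. The function $P_lf$ is constant on $(x-r,x+r)$, and $P_kf$ is constant on each half of this interval. Hence

$$r|j_k(x)|^p\le2^{p-1}\int_{x-r}^{x+r}|g|^p.$$

These intervals are disjoint for different $x$, which gives (2.8).

Now let $l\ge2k$. Injectivity follows from $|x-x'|\le1/(2l)$. Take the interval of length $1/(2l)$ ending at $\min(x,x')$ and the one beginning at $\max(x,x')$. The function $g$ is constant on each of them, and its two values differ by $j_k(x)-j_l(x')$. Consequently

$$\frac1{2l}|j_k(x)-j_l(x')|^p\le2^{p-1}\int_{x-1/l}^{x+1/l}|g|^p.$$

The intervals of integration are again disjoint, and (2.9) follows. ∎

**THEOREM 2.10.** *If $\alpha<1/p$, then $\mathcal A_p^\alpha=\mathrm{Lip}(\alpha,p)$. If $\alpha>1/p$, this equality holds if and only if $K$ satisfies* (D$_{\alpha p-1}$).

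*Proof.* Let $f\in\mathcal A^\alpha_p$. Given $l_0\in K$, let $l_{i+1}$ be the least element of $K$ which is at least $2l_i$. Then $2l_i\le l_{i+1}\le2Al_i$.

Suppose that $\alpha<1/p$, and take $l_0=\min K$. For $l\in K\cap[l_i,l_{i+1}]$, two applications of (2.5) with $t=1/l$ give

$$|V_l-V_{l_i}|\le2l^{1/p}(e_l+e_{l_i})\le Cl_i^{1/p-\alpha}.$$

Summing the geometric series yields (2.6).

Suppose that $\gamma=\alpha p-1>0$. If (D$_\gamma$) fails at $x$, then $H_x\in\mathcal A_p^\alpha$ by (2.3). For this function $W(t)=t^{1/p}$ for small $t$, so it is not in $\mathrm{Lip}(\alpha,p)$.

Assume now (D$_\gamma$), and take any $l_0=k\in K$. For $x\in\Gamma_k$ put $x_0=x$, let $x_{i+1}$ be a point of $\Gamma_{l_{i+1}}$ nearest to $x_i$, and set $a_i(x)=j_{l_i}(x_i)$. The maps $x\mapsto x_i$ are injective. By (2.9), the norm of $a_{i+1}-a_i$ in $\ell^p(\Gamma_k;B)$ is at most $Cl_i^{1/p-\alpha}$. Thus $a_i$ has a limit $a$, and

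$$\|a_0-a\|_{\ell^p(\Gamma_k;B)}\le Ck^{1/p-\alpha}$$

with $C$ independent of $k$. To obtain (2.6) it remains to show that $a=0$.

Suppose that $a(x)\ne0$. The points $x_i$ converge to some $\xi$ with $|\xi-x|\le1/(2k)$, so $\xi\in(0,1)$. For large $i$ the numbers $|a_i(x)|$ are bounded away from zero, and (2.8) gives

$$\langle lx_i\rangle\le C'l_i^{-\gamma}\qquad\text{for } l\in K\cap[l_i,l_{i+1}].$$

The choice $l=l_{i+1}$ gives $|x_{i+1}-x_i|\le C'l_i^{-\gamma-1}$, whence $|\xi-x_i|\le2C'l_i^{-\gamma-1}$. For $l$ in the same range it follows that

$$\langle l\xi\rangle\le\langle lx_i\rangle+l|\xi-x_i|=O(l^{-\gamma}).$$

This contradicts (D$_\gamma$). ∎

## 3. Densities of critical smoothness

In this section $\alpha=1/p$. We begin with $p>1$.

**THEOREM 3.1.** *Let $1<p<\infty$. Then $\mathcal A_p^{1/p}=\mathrm{Lip}(1/p,p)$ if and only if $K$ satisfies* (E).

*Proof.* Assume (E), and let $f\in\mathcal A_p^{1/p}$ and $k\in K$. If $V_k\neq0$, apply (E) to the measure with masses $|j_k(x)|^p/V_k^p$. For the resulting $l$, (2.8) gives

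$$\varepsilon V_k^p\le2^{p-1}l(e_k+e_l)^p\le2^{2p-1}\Lambda\|f\|_{\mathcal A}^p.$$

This is (2.6).

Assume that (E) fails, and let $L\ge1$. There are $k\ge2$ and a probability measure $\mu$ on $\Gamma_k$, with masses $\mu_x$, such that

$$\int\langle lx\rangle\,d\mu<L^{-p}\qquad\text{for all } l\in K\cap[k,2e^{2L}k]. \tag{3.2}$$

Define $\varphi(u)=0$ for $u\le0$ and

$$\varphi(u)=\big(L-|L+\log2u|\big)^+\qquad\text{for }u>0.$$

This function vanishes outside $(e^{-2L}/2,1/2)$. For $u,v>0$ it satisfies $\varphi(u)\le\min(L,|\log2u|)$ and $|\varphi(u)-\varphi(v)|\le|\log(u/v)|$. Put

$$\varphi_x(y)=\varphi(k(y-x)),\qquad g=\sum_{x\in\Gamma_k}\mu_x^{1/p}\varphi_x.$$

We claim that $\|g\|_{\mathcal A}\le C$. Here and in the rest of the proof, $C$ depends only on $p$.

The function $\varphi_x$ is supported in $[x,x+1/(2k)]$, so $\|g\|_p^p=k^{-1}\int\varphi^p\le C/k$. Hence $l\|g-P_lg\|_p^p\le C$ for $l\le4k$.

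For $l>4k$ put $s=\varphi(k/l)$ and write $\varphi_x=sH_x+a+b$, where

$$a=(\varphi_x-s)\chi_{(x,x+1/l)},\qquad b=(\varphi_x-s)\chi_{[x+1/l,1]}.$$

On $(x,x+1/l)$ we have $|a(y)|\le|\log(l(y-x))|$, and thus $\|a\|_p^p\le C/l$. The function $b$ is absolutely continuous on $I$, and $|b'(y)|\le1/(y-x)$ for almost all $y>x+1/l$. Poincaré's inequality on each bin gives

$$\|b-P_lb\|_p^p\le l^{-p}\|b'\|_p^p\le\frac1{(p-1)l}.$$

The functions $\varphi_x-P_l\varphi_x$, $x\in\Gamma_k$, have disjoint supports because $l>4k$. Using (2.3) we obtain

$$l\|g-P_lg\|_p^p\le C+C\,\varphi(k/l)^p\int\langle lx\rangle\,d\mu.$$

For $l\in K$ with $l\le2e^{2L}k$, the last term is bounded by (3.2). For larger $l$ it vanishes. This proves the claim.

Finally, let $t=e^{-L}/(2k)$. For $y\in(x-t/2,x)$ we have $g(y)=0$ and $g(y+t)\ge\mu_x^{1/p}(L-\log2)$. Therefore

$$\omega_p(g;t)^p\ge\tfrac12\,t\,(L-\log2)^p.$$

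Since $L$ is arbitrary, the inequality of Lemma 2.4 cannot hold, and the two spaces differ. ∎

The case $p=1$ needs two lemmas. The first is related to the characterization of Kazhdan sets by Badea and Grivaux [3]. The device of moving a small mass at each scale comes from [10] and [4].

**LEMMA 3.3.** *Assume* (T). *Then there are a finite set $Z\subset\mathbb T$ containing $0$, a number $c>0$, and finitely supported probability vectors $\lambda^{(j)}$ on $K\cap[j,\infty)$ such that*

$$\liminf_{j\to\infty}\sum_k\lambda_k^{(j)}\langle kx\rangle\ge c\qquad\text{for every }x\notin Z. \tag{3.4}$$

*Proof.* For a finite positive measure $\sigma$ on $\mathbb T$ put

$$\rho(\sigma)=\limsup_{k\in K,\ k\to\infty}\int\langle kx\rangle\,d\sigma.$$

Let $\eta=\varepsilon/2$, with $\varepsilon$ as in (T). We first show that, for some $\delta>0$,

$$\rho(\sigma)\ge\eta\,\sigma(\mathbb T)\quad\text{whenever $\sigma$ is carried by }\{0<\langle x\rangle\le\delta\}. \tag{3.5}$$

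Otherwise, starting with $R_0=1$, we can choose successively probability measures $\sigma_i$ carried by $\{0<\langle x\rangle\le\eta/R_{i-1}\}$ and numbers $R_i>R_{i-1}$ such that $\int\langle kx\rangle\,d\sigma_i\le\eta$ for all $k\in K$ with $k>R_i$. The support condition gives the same bound for $1\le k\le R_{i-1}$. So each $k\in K\cup\{1\}$ violates this bound for at most one $i$. The average $\bar\sigma$ of $\sigma_1,\dots,\sigma_M$ then satisfies

$$\sup_{k\in K\cup\{1\}}\int\langle kx\rangle\,d\bar\sigma\le\eta+\frac1{2M}.$$

For $M>1/\varepsilon$ this contradicts (T), and (3.5) is proved.

Let $Z$ be the set of those $x$ for which $\limsup_{k\in K}\langle kx\rangle<\eta/2$. It contains $0$. By (3.5) for point masses, two distinct points of $Z$ are more than $\delta$ apart. Hence $Z$ is finite.

Divide $\mathbb T$ into $m$ arcs of length at most $\delta$, and let $\mu$ be a probability measure on $\mathbb T\setminus Z$. Some arc has mass at least $1/m$. Let $\sigma$ be the normalized restriction of $\mu$ to that arc. If $\sigma$ has an atom of mass at least $1/2$, then $\rho(\sigma)\ge\eta/4$ by the definition of $Z$. If it has none, let $\tau$ be the law of the difference of two independent variables with law $\sigma$. Then $\tau(\{0\})\le1/2$, and $\tau$ is carried by $\{\langle x\rangle\le\delta\}$. By (3.5) and the triangle inequality, $\eta/2\le\rho(\tau)\le2\rho(\sigma)$. In both cases

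$$\rho(\mu)\ge2c,\qquad\text{where }c=\frac{\eta}{8m}. \tag{3.6}$$

For large $j$ the compact set $F_j=\{x:\operatorname{dist}(x,Z)\ge1/j\}$ is nonempty. Some convex combination of the functions $\langle kx\rangle$, $k\in K\cap[j,\infty)$, exceeds $c$ everywhere on $F_j$. If not, the Hahn–Banach theorem would separate their convex hull from the open convex set $\{w\in C(F_j):w>c\}$. The separating functional is positive. After normalization it is a probability measure $\mu$ on $F_j$ with $\int\langle kx\rangle\,d\mu\le c$ for all $k\in K\cap[j,\infty)$, contrary to (3.6). The coefficients of these convex combinations satisfy (3.4). ∎

Call $x\in(0,1)$ a *transition point* of a measurable set $S\subset I$ if, for all sufficiently small $r>0$, both $S$ and its complement meet $(x-r,x+r)$ in measure at least $r/4$. The next lemma is a weak form of a theorem of Kolyada [13]. We include the short proof.

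**LEMMA 3.7.** *If $U\subset I$ is an open interval and $0<|S\cap U|<|U|$, then $U$ contains a transition point of $S$.*

*Proof.* Slide a short interval from a density point of $S$ to a density point of its complement. By continuity we find a closed interval $I_0\subset U$ with $|S\cap I_0|=|I_0|/2$. If $I_i$ has this property, sliding its left half to its right half produces $I_{i+1}\subset I_i$ of half the length with the same property. Let $x$ be the common point of these intervals. Given a small $r$, choose $i$ with $|I_i|\le r<2|I_i|$. Then $I_i\subset[x-r,x+r]$ and $|I_i|/2>r/4$. ∎

**THEOREM 3.8.** *We have $\mathcal A^1_1=\mathrm{Lip}(1,1)$ if and only if $K$ satisfies* (T). *If* (T) *fails, then $\mathcal A_1^1$ contains an unbounded density which is a monotone function of one coordinate.*

*Proof.* Assume (T), and take $Z$, $c$, $\lambda^{(j)}$ from Lemma 3.3. For $u\in L^1(I)$ put

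$$\Omega_k(u)=k^2\sum_J\int_J\int_J|u(s)-u(t)|\,ds\,dt,\qquad \Omega(u)=\liminf_{j\to\infty}\sum_k\lambda^{(j)}_k\Omega_k(u),$$

where $J$ runs over the $k$ equal subintervals of $I$. For any step function $v$ on these intervals,

$$\Omega_k(u)\le2k\|u-v\|_1. \tag{3.9}$$

Moreover, $\Omega_k(u)=\int_{\mathbb R}\Omega_k(\chi_{\{u>z\}})\,dz$. Fatou's lemma therefore gives

$$\int_{\mathbb R}\Omega(\chi_{\{u>z\}})\,dz\le\Omega(u). \tag{3.10}$$

Let $F$ be a finite set of transition points of a set $S$. For large $k$ these points lie in different bins, and the open interval with centre $x$ and radius $\langle kx\rangle/k$ is contained in the bin of $x$. So, for all large $k$,

$$\Omega_k(\chi_S)=2k^2\sum_J|J\cap S|\,|J\setminus S|\ge k\sum_J\min(|J\cap S|,|J\setminus S|)\ge\frac14\sum_{x\in F}\langle kx\rangle.$$

By (3.4), $S$ has at most $(4/c)\,\Omega(\chi_S)$ transition points outside $Z$.

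Let $U$ run over the finitely many components of $(0,1)\setminus Z$, and let $\operatorname{Var}_U$ denote the essential variation on $U$. By Lemma 3.7, $\chi_S$ is almost everywhere constant on any open interval without transition points. Hence

$$\sum_U\operatorname{Var}_U\chi_S\le\frac4c\,\Omega(\chi_S).$$

The coarea formula [2, Theorem 3.40] states that $\operatorname{Var}_Uu=\int\operatorname{Var}_U\chi_{\{u>z\}}\,dz$ for $u\in L^1$, infinite values being allowed. With (3.10) it gives $\sum_U\operatorname{Var}_Uu\le(4/c)\,\Omega(u)$. The possible jumps at points of $Z$ are controlled by

$$\|u\|_{L^\infty(U)}\le\operatorname{Var}_Uu+|U|^{-1}\|u\|_1.$$

Thus, with $C$ depending only on $K$,

$$\frac1t\int_0^{1-t}|u(s+t)-u(s)|\,ds\le\operatorname{Var}_{(0,1)}u\le C\big(\Omega(u)+\|u\|_1\big). \tag{3.11}$$

Now let $f\in\mathcal A_1^1$, and let $u_y$, $y\in I^{d-1}$, be its sections along a fixed coordinate. Taking for $v$ in (3.9) the sections of $P_kf$, we get $\int\Omega_k(u_y)\,dy\le2ke_k$. By Fatou's lemma, $\int\Omega(u_y)\,dy\le2\|f\|_{\mathcal A}$. Integrating (3.11) over $y$ gives $W(t)=O(t)$. This holds for every coordinate, so $f\in\mathrm{Lip}(1,1)$.

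Suppose that (T) fails. Choose probability measures $\mu_i$, $i\ge1$, on $\mathbb T\setminus\{0\}$ with $\int\langle kx\rangle\,d\mu_i\le2^{-i}$ for all $k\in K\cup\{1\}$. The map $x\mapsto\langle x\rangle$ does not change these integrals, so we may assume that each $\mu_i$ is carried by $(0,1/2]$. Put

$$\mu=\sum_i\mu_i,\qquad g(y)=\int(1-H_x(y))\,d\mu(x).$$

Then $g$ is nonnegative and nonincreasing, and $\|g\|_1=\int x\,d\mu\le1$. Since $\mu$ has infinite mass, $g(0+)=\infty$. By (2.3), $\|g-P_kg\|_1\le2/k$ for $k\in K$, so $g\in\mathcal A^1_1$. On the other hand, for this function $W(t)=\int_0^tg$ when $t<1/2$, and this is not $O(t)$. The density $g/\|g\|_1$ has the stated properties. ∎

## 4. Estimation of densities in $L^p$

We return to the sample. In the next two proofs we write $k=k_\nu$, $n=n_\nu$ and $N=k^d$.

**LEMMA 4.1.** *Let $f\in L^p(Q)\cap D(Q)$ and $k_\nu^{2\alpha+d}=O(n_\nu)$. Then $R_\nu=\|f_\nu-P_{k_\nu}f\|_p$ satisfies $(\mathbb ER_\nu^p)^{1/p}=O(k_\nu^{-\alpha})$, and $R_\nu=O(k_\nu^{-\alpha})$ almost surely.*

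*Proof.* The number $Y_J$ of observations in $J$ is binomial with parameters $n$ and $y_J=\int_Jf$. For $p\le2$ we have $\mathbb E|Y_J-ny_J|^p\le(ny_J)^{p/2}$. For $p>2$, Rosenthal's inequality gives the bound $C((ny_J)^{p/2}+ny_J)$. Since $\int(P_kf)^{p/2}\le\|f\|_p^{p/2}$,

$$\mathbb ER_\nu^p=\frac{N^{p-1}}{n^p}\sum_J\mathbb E|Y_J-ny_J|^p\le C\Big(\frac Nn\Big)^{p/2}\|f\|_p^{p/2}+C\Big(\frac Nn\Big)^{p-1},$$

where the last term is present only for $p>2$. As $N/n=O(k^{-2\alpha})$, the first assertion follows.

We use the following consequence of Bousquet's form of Talagrand's inequality [5, Theorem 12.5]. Let $G$ be the supremum of $\sum_{j\le n}h(X_j)$ over a countable symmetric class of centred functions with $|h|\le b$ and variance at most $v$. Then

$$\Pr\{G>2\mathbb EG+\sqrt{2nvz}+2bz\}\le e^{-z}\qquad\text{for }z>0.$$

Let $1/p+1/q=1$. By duality, $nR_\nu$ is such a supremum, with $h=g-\int gf$ and $g$ in a countable symmetric dense subset of $\{g\in S_k:\|g\|_q\le1\}$. These $g$ satisfy $\|g\|_\infty\le N^{1/q}$ and $\int g^2f\le N^{1/q}\|f\|_p$. Take $z=2\log n$. By the Borel–Cantelli lemma, almost surely for large $\nu$,

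$$R_\nu\le2\mathbb ER_\nu+C(\sqrt{w_\nu}+w_\nu),\qquad w_\nu=\frac{N^{1/q}\log n}{n}.$$

Finally, $k^{2\alpha}w_\nu=k^{2\alpha+d-d/p}\,n^{-1}\log n\to0$, because $k=O(n^{1/(2\alpha+d)})$. ∎

**LEMMA 4.2.** *If $f=1$ and $k_\nu^{2\alpha+d}/n_\nu$ is unbounded, then $k_\nu^\alpha\|f-f_\nu\|_p\to\infty$ in probability along a subsequence.*

*Proof.* It suffices to treat $G=\|1-f_\nu\|_1$. For $N\ge2$, the centred count $Y=Y_J-n/N$ has variance $\sigma^2\ge n/(2N)$, and $\mathbb EY^4\le3\sigma^4+\sigma^2$. By Hölder's inequality,

$$\mathbb E|Y|\ge\sigma^3(\mathbb EY^4)^{-1/2}\ge\tfrac12\min(\sigma,\sigma^2).$$

Thus $\mathbb EG=(N/n)\,\mathbb E|Y|\ge\frac14\min(1,\sqrt{N/n})$, and $k^\alpha\,\mathbb EG\to\infty$ along a subsequence. Changing one observation changes $G$ by at most $2/n$. By the Efron–Stein inequality [5, Theorem 3.1], the variance of $G$ is at most $2/n$. Hence $G/\mathbb EG\to1$ in probability. ∎

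We can now state the main result.

**THEOREM 4.3.** *Assume* (1.2), *and let $d\ge1$, $1\le p<\infty$, $0<\alpha\le1$. For $f\in L^p(Q)\cap D(Q)$ consider the conditions*

(i) $\|f-P_{k_\nu}f\|_p=O(k_\nu^{-\alpha})$;

(ii) $(\mathbb E\|f-f_\nu\|_p^p)^{1/p}=O(k_\nu^{-\alpha})$;

(ii′) $\Pr\{\|f-f_\nu\|_p=O(k_\nu^{-\alpha})\}=1$;

(iii) $\omega_p(f;\delta)=O(\delta^\alpha)$.

*Conditions* (ii) *and* (iii) *are equivalent for all such $f$ if and only if*

$$k_\nu^{2\alpha+d}=O(n_\nu) \tag{4.4}$$

*and one of the following holds:*

(a) $\alpha<1/p$;

(b) $\alpha=1/p<1$ *and $K$ satisfies* (E);

(c) $\alpha=p=1$ *and $K\cup\{1\}$ is a Kazhdan set in $\mathbb Z$;*

(d) $\alpha>1/p$ *and $K$ satisfies* (D$_{\alpha p-1}$).

*More precisely,* (i) *and* (ii) *are equivalent for all $f$ exactly when* (4.4) *holds, and* (i) *and* (iii) *are equivalent for all $f$ exactly when one of* (a)–(d) *holds. All these assertions remain true with* (ii′) *in place of* (ii).

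*Proof.* Since $f_\nu\in S_{k_\nu}$, each of (ii) and (ii′) implies (i) by (2.1). Under (4.4) the converse implications follow from Lemma 4.1. If (4.4) fails, the uniform density satisfies (i) and (iii), but by Lemma 4.2 it satisfies neither (ii) nor (ii′).

By Lemma 2.4, conditions (i) and (iii) are equivalent for all densities if and only if $\mathcal A^\alpha_p=\mathrm{Lip}(\alpha,p)$. Theorems 2.10, 3.1 and 3.8 identify the cases of equality as (a)–(d). ∎

**COROLLARY 4.5.** *Under* (1.2), *conditions* (i) *and* (iii) *are equivalent for all $f$, $\alpha$ and $p$ if and only if $K$ satisfies* (E).

*Proof.* Necessity is contained in case (b). Assume (E), and let $\mu$ be a probability measure on $\mathbb T\setminus\{0\}$. For $k\in K$, $k\ge2$, let $x^*\in\mathbb T$ be a multiple of $1/k$ nearest to $x$. If $k\le l\le\Lambda k$, then $\langle lx^*\rangle\le\langle lx\rangle+\Lambda\langle kx\rangle$. Apply (E) to the image under $x\mapsto x^*$ of the restriction of $\mu$ to $\{x^*\ne0\}$. This gives

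$$\varepsilon\,\mu\{x^*\ne0\}\le(1+\Lambda)\sup_{l\in K,\ l\ge k}\int\langle lx\rangle\,d\mu.$$

Letting $k\to\infty$, we obtain $\limsup_{l\in K}\int\langle lx\rangle\,d\mu\ge\varepsilon/(1+\Lambda)$. This implies (T). Applied to point masses, it implies (D$_\gamma$) for every $\gamma>0$. ∎

The next corollary determines how many different bin numbers this requires. Its proof adapts the arguments of Alon and Roichman [1] for abelian Cayley graphs. We use the fact that, for $x\notin\mathbb Z$,

$$\lim_{M\to\infty}\frac1M\sum_{m=1}^M\langle mx\rangle\ge\frac29. \tag{4.6}$$

Indeed, the limit is $(1-q^{-2})/4$ if $x$ is rational with odd reduced denominator $q$, and it is $1/4$ otherwise.

**COROLLARY 4.7.** *Under* (1.2), *if* (i) *implies* (iii) *for all densities at one pair with $\alpha=1/p<1$, then $\#(K\cap[1,R])\ge c\log^2R$ for some $c>0$ and all large $R$. There is a set $K$ with $\#(K\cap[1,R])=O(\log^2R)$ for which* (i) *and* (iii) *are equivalent for all $f$, $\alpha$, $p$ and $d$.*

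*Proof.* The hypothesis gives (E). Fix an integer $M>1/\varepsilon$, and let $l_1,\dots,l_r$ be the elements of $K\cap[k,\Lambda k]$. If $M^r<k$, two of the $k$ points $(l_1j/k,\dots,l_rj/k)\in\mathbb T^r$, $0\le j<k$, lie in the same box of side $1/M$. Their difference gives $x\in\Gamma_k$ with $\langle l_ix\rangle<\varepsilon$ for all $i$, contrary to (E). So $r\ge\log k/\log M$. Summing over $k=b,b^2,\dots$, with an integer $b>\Lambda$, proves the lower bound.

For each $j\ge1$ draw $60j$ independent uniform integers $l$ from $[2^j,2^{j+1})$. Let $2^{j-1}<k\le2^j$ and $x\in\Gamma_k$. The function $l\mapsto\langle lx\rangle$ has period $k$, so its expectation is at least $1/9$ by (4.6). By Hoeffding's inequality, its sample mean is below $1/18$ with probability at most $e^{-120j/81}<4^{-j}$. There are fewer than $4^j$ pairs $(k,x)$, so for some outcome all these sample means are at least $1/18$.

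Let $K$ be the union of such outcomes over $j$. It has the stated size, the ratios of its consecutive elements are below $4$, and it satisfies (E) with $\Lambda=4$ and $\varepsilon=1/18$. Corollary 4.5 completes the proof. ∎

**Examples.** 1. Let $n_\nu=2^\nu$ and $k_\nu=2^m$, where $m=[\beta\nu/d]$ and $\beta>0$, as in [7]. For every $p$, conditions (i), (ii) and (ii′) are equivalent for all $f$ exactly when

$$\beta\le\frac d{2\alpha+d}.$$

At the endpoint the rate is $n^{-\alpha/(2\alpha+d)}$. The point $1/2$ violates (E) and every (D$_\gamma$). The uniform measures on $\{2^{-1},\dots,2^{-M}\}$, $M\to\infty$, violate (T). So for these bin numbers the restriction $\alpha<1/p$ cannot be removed.

2. Keep $n_\nu$ and $m$, let $0<\beta\le d/(2\alpha+d)$, and use $\kappa_m=2^m+m$ bins per side. Every $m\ge0$ occurs, and $2\kappa_m-\kappa_{m+1}=m-1$. Thus

$$\langle(m-1)x\rangle\le2\langle\kappa_mx\rangle+\langle\kappa_{m+1}x\rangle.$$

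By (4.6), all the conditions (D$_\gamma$), $\gamma>0$, hold. By dominated convergence (T) holds too; the Kazhdan property of this set is due to Badea and Grivaux [3, Example 6.4]. Hence, after $2^m$ is replaced by $2^m+m$, all four conditions of Theorem 4.3 are equivalent for every pair $(\alpha,p)$ except those with $\alpha=1/p<1$. By Corollary 4.7, no choice of $k_\nu\asymp2^{\beta\nu/d}$ covers any of the remaining pairs.

3. Let $K$ be the set of Fibonacci numbers $F_j$. The point $x=(\sqrt5-1)/2$ violates (D$_\gamma$) for $\gamma\le1$. Suppose that $\langle F_jx\rangle=o(1/F_j)$, and let $a_j$ be an integer nearest to $F_jx$. The integers $a_jF_{j+1}-a_{j+1}F_j$ tend to zero, so $x=a_j/F_j$ for all large $j$. Consecutive Fibonacci numbers are coprime, and therefore $x\in\mathbb Z$. Within the range $\alpha>1/p$, it follows that (i) implies (iii) for all densities exactly when $\alpha>2/p$.

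4. Let $K=\{2^a3^b:a,b\ge0\}$. By Theorem 3.8, the $L^1$ approximation rate $1/k$ along $K$ characterizes bounded variation if and only if $K$ is a Kazhdan set. Whether it is one was asked in [4, Question 6.1], and is not decided here.
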